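\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Weak Signals in Left-Censored Models]{Exact Limits of Powell's Estimator for Weak Signals in High-Dimensional Left-Censored Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how the censored least absolute deviation estimator behaves in high dimensions when the signal is of the same order as the estimation error. Under a Gaussian design we obtain closed-form limits, and they differ from those predicted by the Bahadur representation. For the best subset estimator with $s$ coefficients of size $\sqrt{t\log(p/s)/n}/f(0)$, linear theory predicts that the recovered fraction of the support jumps from zero to one at $t=1$. We show that it rises continuously over $1/2\le t\le1$, along the curve $-\pi t\cos(\pi t)/(\pi-\sin\pi t)$. The dimension may grow exponentially in a power of $n$. For the unrestricted estimator with $1\ll p\ll n$, we compute the bias, the risk, the coverage of Wald intervals and the size of the Bahadur remainder from the ground state of a spherical spin glass. This estimator has no asymptotically linear representation with any influence function: replacing an arbitrarily small fixed fraction of the data turns it by at least an explicit angle, about $19.7^\circ$ under the global null.
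\end{abstract}

\maketitle

\section{Introduction}

Detection limits and nonnegativity constraints produce responses of the form $y_i=\max\{0,x_i\beta^*+\varepsilon_i\}$. When the error distribution is unknown, the standard estimator of $\beta^*\in\RR^p$ minimizes Powell's censored least absolute deviation (CLAD) loss \cite{powell}. Inference rests on a linear approximation, under which the estimator behaves like median regression on the observations with $x_i\beta^*>0$. Bradic and Guo \cite{bg} construct a one-step estimator with this approximation for $p\gg n$. Their remainder bound has the same order as in uncensored models, which they interpret as the disappearance of the effects of censoring.

For a centered Gaussian design, the covariance of the linear term is the same at every $\beta^*\ne0$, however small. The linear theory therefore gives no warning that anything changes for weak signals. Yet when $\beta^*$ is comparable to the estimation error, the data cannot tell which observations have $x_i\beta^*>0$. This situation is unavoidable in variable selection: a vector whose $s$ nonzero entries lie near the selection threshold has norm of order $\sqrt{s\log(p/s)/n}$, which is the rate of estimation. We ask what Powell's estimator does in this regime.

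We answer the question exactly for Gaussian designs. The first answer concerns the minimizer of the CLAD loss over $s$-sparse vectors. Let $f(0)$ be the error density at zero, and let $\beta^*$ have $s$ entries of magnitude $\sqrt{t\log(p/s)/n}/f(0)$. The fraction of true variables selected converges to
\begin{equation}\label{eq:rho}
\rho(t)=\begin{cases}0,&t\le1/2,\\[2pt]
\dfrac{-\pi t\cos\pi t}{\pi-\sin\pi t},&1/2\le t\le1,\\[8pt]
1,&t\ge1.\end{cases}
\end{equation}
By contrast, the $s$ largest entries of the linear approximation contain a vanishing fraction of the true variables for every $t<1$. At $t=3/4$, Powell's estimator finds $68\%$ of them.

The second answer concerns the unrestricted estimator when $p\to\infty$ and $p/n\to0$. We obtain its limiting distribution and the exact size of its Bahadur remainder, which is of the same order as the leading term. We then show that no other choice of influence function repairs the expansion.

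Both answers come from one observation. At this scale the CLAD loss is a quadratic function minus a random field that is homogeneous but not linear. The maximum of this field can be computed, because its covariance is the arc-cosine kernel.

\subsection{Related Work}
Powell \cite{powell} proved asymptotic normality for fixed $p$ and fixed $\beta^*$. Khan and Powell \cite{kp} discuss a small-sample bias opposite to that of least squares, which agrees in sign with the inflation found below. In high dimensions, M\"uller and van de Geer \cite{mv} give rates for the $l_1$ penalized estimator, and \cite{bg} develops confidence intervals. The latter work bounds the probability that $x_i\beta^*$ is near zero. That assumption fails for weak signals, so our results do not contradict it. We know of no earlier exact limit for the CLAD estimator in our regime.

Exact high-dimensional limits are well developed for convex losses \cite{ek,dm,sc}. The Kac--Rice approach of \cite{ams,ms} reaches smooth non-convex losses when the landscape is topologically trivial. The CLAD loss is not smooth, and its limit here exhibits full replica symmetry breaking at every signal strength. For uncensored sparse models, sharp selection thresholds and all-or-nothing transitions are proved in \cite{bnst,rxz}. Formula \eqref{eq:rho} shows a different kind of transition for Powell's estimator.

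Closest in method is the analysis of maximum likelihood in tensor PCA by Jagannath, Lopatto and Miolane \cite{jlm}, who differentiate a ground state energy with respect to the signal. There the noise is a spin glass by definition. Spin glass descriptions of empirical risks appear in \cite{aakz,mu}. We use the ground state formula of Chen and Sen \cite{cs} and Jagannath and Tobasco \cite{jt}, and the form of its minimizer in Lemma \ref{lem:gs}(ii) is taken from \cite{cs}. That paper also proves disorder chaos for even mixtures with rapidly decaying coefficients. Our kernel is outside that class, and we argue instead with Subag's method of many replicas on a band \cite{subag}. The sparse calculation is of random energy type \cite{derrida}, and the passage to Gaussian fields uses Lindeberg's method as in \cite{chatterjee}.

\subsection{Organization of the Paper}
Section 2 sets up the model and the linear benchmark. Section 3 states the supporting lemmas and the main theorems. Section 4 evaluates the limits. Theorems are proved in Appendix A and lemmas in Appendix B.

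\section{Powell's Estimator for Weak Signals}

\subsection{Left-Censored Linear Model}
Write $z_+=\max\{0,z\}$. As in \cite{bg}, we observe row vectors $x_i\in\RR^p$ and responses
\[
y_i=(x_i\beta^*+\varepsilon_i)_+,\qquad i=1,\dots,n.
\]
For $1\le s\le p$, the estimator is
\[
\hat\beta\in\arg\min_{\|\beta\|_0\le s}L(\beta),\qquad L(\beta)=\sum_{i=1}^n|y_i-(x_i\beta)_+|.
\]
The minimum is attained because $L$ is nonnegative and piecewise linear. Ties are broken by any measurable, possibly randomized, rule. We study two regimes, each with an effective dimension $d$:
\[
\text{sparse:}\quad p/s\to\infty,\ \ d=2s\log(p/s);\qquad\qquad
\text{dense:}\quad s=p\to\infty,\ \ d=p.
\]
With $\|\cdot\|$ the Euclidean norm, put
\[
\delta=\frac1{f(0)}\sqrt{\frac d{2n}},\qquad u^*=\frac{\beta^*}\delta,\qquad \hat u=\frac{\hat\beta}\delta,\qquad
e=\frac{\beta^*}{\|\beta^*\|},\qquad\hat\sigma=\frac{\hat\beta}{\|\hat\beta\|}.
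\]
The direction of the zero vector is taken to be the first coordinate vector. We write $\Sp$ for the set of unit vectors with at most $s$ nonzero entries, and $\eta_i=\operatorname{sign}(\varepsilon_i)$. Constants $C$ do not depend on $n$.

\subsection{Challenges of the Linear Approximation}\label{sec:lin}
The CLAD score at $\beta^*$ is $\psi_i=\eta_ix_i^\top\ind\{x_ie>0\}$. For a standard Gaussian design, $\Sigma=\EE[x_i^\top x_i\ind\{x_ie>0\}]=I/2$. The linear approximation of \cite{powell,bg} is therefore
\[
\beta^{\rm lin}=\beta^*+\frac{\Sigma^{-1}}{2f(0)n}\sum_{i=1}^n\psi_i=\delta(u^*+W),\qquad
W=\sqrt{\frac2{nd}}\sum_{i=1}^n\psi_i .
\]
Given the set $\{i:x_ie>0\}$, the nonzero $\psi_i$ are independent $N(0,I_p)$ vectors. Hence
\begin{equation}\label{eq:W}
W=(1+o_P(1))\,g/\sqrt d,\qquad g\sim N(0,I_p),
\end{equation}
where the prefactor is a scalar. The vector $W$ is the gradient at $e$ of the field
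\[
H_n(u)=\sqrt{\frac2{nd}}\sum_{i=1}^n\eta_i(x_iu)_+ .
\]
The linear approximation replaces $H_n(u)$ by $\ip Wu$. For weak signals the angle between $\hat\sigma$ and $e$ does not vanish, and we must keep the whole field.

\subsection{The Limiting Field}
For unit vectors, $\EE H_n(\sigma)H_n(\sigma')=\xi(\ip\sigma{\sigma'})/d$, where $\xi$ is the arc-cosine kernel \cite{chosaul}:
\begin{equation}\label{eq:xi}
\xi(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}\pi,\quad
\xi'(q)=1-\frac{\arccos q}\pi,\quad \xi''(q)=\frac1{\pi\sqrt{1-q^2}}.
\end{equation}
Note that $\xi(0)=1/\pi$, $\xi'(0)=1/2$ and $\xi(1)=\xi'(1)=1$. The Taylor coefficients of $\xi$ are nonnegative. Thus there is a centered Gaussian field $H$ on the closed unit ball with covariance $\xi(\ip u{u'})/d$.

\section{Theoretical Results}

The following three conditions are assumed in every statement.

\medskip
{\bf Condition (X)}: {\it The rows $x_i$ are independent $N(0,I_p)$ vectors.}

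\medskip
{\bf Condition (E)}: {\it The errors are i.i.d.\ and independent of the design. Their distribution function $F$ is fixed, satisfies $F(0)=1/2$, and has a derivative $f(0)>0$ at zero.}

\medskip
{\bf Condition (W)}: {\it One of the two regimes holds, $d/n\to0$, $\|\beta^*\|_0\le s$ and $\|u^*\|=O(1)$.}

\medskip
No moments or symmetry are required of the errors, and the sample size need only exceed $d$ by a diverging factor. The Gaussian design and the absence of an intercept are real restrictions, since they determine the kernel. They also imply that about half of the responses are censored. Our theorems concern global minimizers, and we make no claim about computing them.

We start with the regularity of the fields.

\begin{lemma}\label{lem:mod}
We have $\EE\max_{\Sp}|H_n|\le C$. For every fixed $\nu\in(0,1)$, the bound
\begin{equation}\label{eq:mod}
\sup\{|H_n(\sigma)-H_n(\sigma')|:\ \sigma,\sigma'\in\Sp,\ \|\sigma-\sigma'\|\le\nu\}\le C\sqrt\nu
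\end{equation}
holds both in expectation and with probability tending to one, with $C$ independent of $\nu$. The same statements hold for $H$. More generally, for fixed $N$, \eqref{eq:mod} holds for any centered Gaussian process on a subset of $\Sp^N$ whose increments have variance at most $C\|\sigma-\sigma'\|^2/d$.
\end{lemma}

The next lemma turns estimation into a maximization over $\Sp$. Define
\[
J_n(\sigma)=H_n(\sigma)+\ip\sigma{u^*},\qquad M_n=\max_{\Sp}J_n .
\]

\begin{lemma}\label{lem:red}
Suppose that $\PP(M_n>c)\to1$ for some $c>0$. Then
\[
\|\hat u\|=M_n+o_P(1),\qquad J_n(\hat\sigma)=M_n+o_P(1),\qquad
\frac{4f(0)}d\{L(0)-L(\hat\beta)\}=M_n^2+o_P(1).
\]
\end{lemma}

Maxima of this kind can be evaluated as if the field were Gaussian. We allow several arguments in order to compare different samples later.

\begin{lemma}\label{lem:univ}
Fix $N$. Let $T\subset\Sp^N$ and a bounded function $\mu$ on $T$ be deterministic, possibly depending on $n$. Let $Z_n=(nd)^{-1/2}\sum_{i=1}^nY_i$, where the $Y_i$ are independent centered processes on $T$ with
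\[
\EE\exp(4|Y_i(\sigma)|)\le C,\qquad \EE|Y_i(\sigma)-Y_i(\sigma')|^2\le C\|\sigma-\sigma'\|^2 .
\]
Suppose that $Z_n$ satisfies \eqref{eq:mod} on $T$ in expectation. If $Z$ is the centered Gaussian process with the same covariance, then
\[
\sup_T(Z_n+\mu)=\EE\sup_T(Z+\mu)+o_P(1).
\]
\end{lemma}

In the sparse regime, let $S$ be the support of $\beta^*$, and let $\Lambda_k$ be the sum of the $k$ largest squared entries of $u^*$. A direction $\sigma\in\Sp$ is summarized by the number $k(\sigma)=|S\cap\operatorname{supp}\sigma|$ of true variables it uses and by their weight $q(\sigma)=\|\sigma_S\|^2$. Put
\[
U(k,q)=\sqrt{(1-k/s)(1-\xi(q))},\qquad V(k,q)=\sqrt{q\Lambda_k}+U(k,q),
\]
and let $V_n$ be the maximum of $V$ over $0\le k\le|S|$ and $0\le q\le1$.

\begin{lemma}\label{lem:sparse}
In the sparse regime,
\begin{enumerate}
\item[(i)] $\EE\sup_{\sigma\in\Sp}\{H(\sigma)-U(k(\sigma),q(\sigma))\}\le o(1)$;
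\item[(ii)] $\EE\max_{\sigma\in\Sp}\{H(\sigma)+\ip\sigma{u^*}\}\ge V_n-o(1)$.
\end{enumerate}
\end{lemma}

In the dense regime we need maxima over whole spheres and over their sections.

\begin{lemma}\label{lem:gs}
Fix $\ell>0$ and a power series $\zeta$ with nonnegative coefficients, $\zeta'(0)>0$, $\zeta''(0)>0$ and $\zeta'(\ell)<\infty$. Let $G$ be a centered Gaussian field on $\{w\in\RR^p:\|w\|^2=\ell\}$ with covariance $\zeta(\ip w{w'})/p$. Let $v_p$ be deterministic vectors with $\|v_p\|\to h$, and set $z=\zeta'(0)+h^2$.
\begin{enumerate}
\item[(i)] As $p\to\infty$, $\EE\max_w\{G(w)+\ip w{v_p}\}$ converges to the infimum of
\[
\mathcal P(\phi)=\frac12\Big\{z\phi(0)+\int_0^\ell\Big(\zeta''\phi+\frac1\phi\Big)\Big\}
\]
over continuous, nonincreasing, concave functions $\phi$ on $[0,\ell]$ that are positive on $[0,\ell)$.
\item[(ii)] Suppose also that $(\zeta'')^{-1/2}$ is concave on $[0,\ell)$ and tends to zero at $\ell$. Then $r\zeta''(r)-\zeta'(r)=h^2$ has a unique root $r_0\in(0,\ell)$. The infimum is attained at $\phi_0(r)=\zeta''(r\vee r_0)^{-1/2}$ and equals $\int_0^\ell1/\phi_0$. With $\zeta''$ held fixed, its derivative in $z$ is $\phi_0(0)/2$.
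\end{enumerate}
\end{lemma}

Since $(\xi'')^{-1/2}=\sqrt\pi(1-q^2)^{1/4}$, part (ii) applies to $\xi$ for every $h\ge0$. Write the root as $q_0=\cos\theta$ with $\theta\in(0,\pi/2)$. Substitution gives the equation for $\theta$, the value $\chi=\phi_0(0)$ and the infimum $M=M(h)$:
\begin{equation}\label{eq:const}
\begin{gathered}
\cot\theta+\theta=\pi(1+h^2),\qquad \chi=\sqrt{\pi\sin\theta},\qquad M=a/\chi,\\
\text{where}\quad a=\cos\theta+\sqrt{\sin\theta}\int_0^\theta\sqrt{\sin v}\,dv .
\end{gathered}
\end{equation}
We also put $m=h\chi$ and $\tau^2=M^2(1-m^2)$. The equation for $q_0$ gives $m^2=q_0-\chi^2\xi'(q_0)<q_0$. Moreover $a=\int_0^1\chi/\phi_0>1$.

The last lemma says that many correlated copies of the field cannot be nearly maximized at points whose mutual angle is below $\theta$.

\begin{lemma}\label{lem:rep}
Consider the dense regime with $\|u^*\|\to h$. Fix $\omega\in(0,1)$ and $0<\gamma<1-q_0$. Let $H^j=\sqrt\omega\,G^0+\sqrt{1-\omega}\,G^j$, where $G^0,G^1,\dots$ are independent copies of $H$. Let $T_q\subset\Sp^N$ consist of the $N$-tuples whose pairwise inner products all equal $q$. There is $c>0$ such that, for all large $N$ and every $q\in[q_0+\gamma,1)$,
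\[
\limsup_{n\to\infty}\ \EE\max_{T_q}\frac1N\sum_{j=1}^N\{H^j(\sigma^j)+\ip{\sigma^j}{u^*}\}\le M-c .
\]
\end{lemma}

\subsection{Risk and Selection in the Sparse Regime}
The first theorem holds for an arbitrary pattern of coefficients.

\begin{theorem}\label{thm:sparse}
In the sparse regime, let $\hat k=k(\hat\sigma)$ and $\hat q=q(\hat\sigma)$. Then $\|\hat u\|=V_n+o_P(1)$, $V(\hat k,\hat q)=V_n+o_P(1)$, and
\[
\|\hat\beta-\beta^*\|^2/\delta^2=V_n^2-2V_n\sqrt{\hat q\Lambda_{\hat k}}+\|u^*\|^2+o_P(1).
\]
\end{theorem}

For coefficients of equal magnitude the maximization can be carried out.

\begin{theorem}\label{thm:flat}
In the sparse regime, let $s\to\infty$ and fix $t>0$. Suppose that $\beta^*$ has exactly $s$ nonzero entries, each of magnitude $\sqrt{t\log(p/s)/n}/f(0)$. Then, in probability, $\hat k/s\to\rho(t)$ as defined in \eqref{eq:rho}, and
\[
\frac{nf(0)^2}{s\log(p/s)}\|\hat\beta-\beta^*\|^2\ \to\
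\begin{cases}1+t-1/\pi,&t\le1/2,\\
1+t-\pi^{-1}\sin\pi t+2t\cos\pi t,&1/2\le t\le1,\\
0,&t\ge1.\end{cases}
\]
\end{theorem}

\begin{remark}
Compare this with keeping the $s$ largest entries of $\beta^{\rm lin}$. By \eqref{eq:W}, all but $o_P(s)$ of its true entries have size $(\sqrt t+o(1))\sqrt{2\log(p/s)}$ in units of the standard error. The number of null entries above $\sqrt{2t'\log(p/s)}$ is much larger than $s$ if $t'<1$, and much smaller if $t'>1$. The recovered fraction therefore tends to zero for $t<1$ and to one for $t>1$. The linear term of uncensored median regression has half the variance, so its jump occurs at $t=1/2$. Thus Powell's estimator starts to recover the support at the uncensored threshold, and finishes at the censored one.
\end{remark}

\subsection{Bias and Risk in the Dense Regime}

\begin{theorem}\label{thm:dense}
In the dense regime, let $\|u^*\|\to h\in[0,\infty)$. Then, in probability,
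\begin{gather*}
\|\hat u\|\to M,\qquad\ip{\hat\sigma}e\to m,\qquad
\|\hat\beta-\beta^*\|^2/\delta^2\to\tau^2+(a-1)^2h^2,\\
4f(0)\{L(0)-L(\hat\beta)\}/p\to M^2 .
\end{gather*}
\end{theorem}

\begin{remark}
Since $Mm=ah$, the estimator inflates the signal by the factor $a>1$. Under $\beta^*=0$ the last limit is $0.982\ldots$, whereas a $\chi^2_p$ calibration would require the limit one. By equivariance, Theorems \ref{thm:dense}--\ref{thm:chaos} extend to any nonsingular Gaussian design covariance, with lengths and angles measured in the inner product it defines.
\end{remark}

\subsection{Size of the Remainder Term}
The risk in Theorem \ref{thm:dense} is numerically close to that of $\beta^{\rm lin}$. The two vectors are nevertheless far apart.

\begin{theorem}\label{thm:rem}
In the setting of Theorem \ref{thm:dense}, in probability,
\[
\frac{\|\hat\beta-\beta^{\rm lin}\|^2}{\|\beta^{\rm lin}-\beta^*\|^2}\ \to\
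D(h)=1+\tau^2+(a-1)^2h^2-2a\Big(1-\frac{\arccos m}\pi\Big).
\]
\end{theorem}

Expanding \eqref{eq:const} as $h\to\infty$ gives $\theta\sim1/(\pi h^2)$, $a=1+O(h^{-4})$, $\tau^2=1+O(h^{-2})$ and $\arccos m\sim1/h$. Hence $D(h)\sim2/(\pi h)$, and the effect of censoring on the remainder fades slowly.

One might hope to remove the remainder by choosing a better influence function. The next theorem rules this out.

\begin{theorem}\label{thm:chaos}
In the setting of Theorem \ref{thm:dense}, the following hold.
\begin{enumerate}
\item[(i)] Fix $\omega\in(0,1)$. Let $\hat\beta'$ be computed by the same rule as $\hat\beta$, after all but the first $\lfloor\omega n\rfloor$ observations are replaced by independent copies. The angle between $\hat\beta$ and $\hat\beta'$ is at least $\theta-o_P(1)$.
\item[(ii)] There are no deterministic vectors $u_n$ and functions $\varphi_n$ with $\EE\varphi_n(x_1,y_1)=0$ and $n\EE\|\varphi_n(x_1,y_1)\|^2=O(1)$ such that
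$\|\hat u-u_n-\sum_{i=1}^n\varphi_n(x_i,y_i)\|=o_P(1)$.
\end{enumerate}
\end{theorem}

The angle in (i) does not depend on $\omega$. In (ii), $u_n$ and $\varphi_n$ may depend on $\beta^*$ and $F$. In particular, $D(h)>0$ for every $h$.

\subsection{Confidence Regions}
Single coordinates remain asymptotically normal. For this statement we take the tie-breaking rule to be rotation equivariant in distribution. Any rule becomes so if it is applied after an independent uniform rotation of the design and the result is rotated back.

\begin{corollary}\label{cor:ci}
In the setting of Theorem \ref{thm:dense}, let $h>0$ and $b_n=\sqrt{2n}f(0)\beta^*_j$. If $b_n\to b\in\RR$, then
\[
\sqrt{2n}f(0)(\hat\beta_j-\beta_j^*)\xrightarrow{d}N\big((a-1)b,\ \tau^2\big).
\]
If $|b_n|\to\infty$, then for every fixed $z>0$ the coverage of the Wald interval $\hat\beta_j\pm z/(\sqrt{2n}f(0))$ tends to zero.
\end{corollary}

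\section{Numerical Results}

The tables evaluate the formulas above; they are not simulations. The theorems give no rate of convergence. In the sparse regime the proof discards terms that vanish only as $\log(p/s)$ grows, so the approach to the limit may be slow.

\begin{table}[h]
\centering\small
\caption{Limits in the Sparse Regime (Theorem \ref{thm:flat})}
\begin{tabular}{lccccc}
\toprule
Signal $t$&0.5&0.6&0.75&0.9&1\\
\midrule
Recovered fraction&0&0.27&0.68&0.95&1\\
$\|\hat\beta-\beta^*\|^2/\delta^2$&1.18&0.93&0.46&0.09&0\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering\small
\caption{Limits in the Dense Regime (Theorems \ref{thm:dense}--\ref{thm:chaos})}
\begin{tabular}{lcccc}
\toprule
Signal $h$&0&1&2&5\\
\midrule
Inflation $a$&1.019&1.004&1.001&1.000\\
$\|\hat\beta-\beta^*\|^2/\delta^2$&0.982&0.983&0.991&0.998\\
Relative squared remainder $D(h)$&0.963&0.472&0.284&0.124\\
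Angle $\theta$ in degrees&19.7&9.3&3.7&0.7\\
\bottomrule
\end{tabular}
\end{table}

In the sparse regime the nonlinearity changes selection substantially. In the dense regime it barely changes the bias and the risk, and it shows mainly in the remainder and in the instability.

\appendix

\section{Proofs of Main Theorems}

Every process to which we apply Lemma \ref{lem:univ} is a fixed linear combination of copies of $H_n$ and of a linear form in $W$. Its hypotheses follow from the Gaussian tails of $x_i\sigma$, from Lemma \ref{lem:mod}, and from $\EE\|W\|\le1$ in the dense regime.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Apply Lemma \ref{lem:univ} with $\mu(\sigma)=-U(k(\sigma),q(\sigma))$. Together with Lemma \ref{lem:sparse}(i), this gives the first of the inequalities
\begin{equation}\label{eq:two}
H_n(\sigma)\le U(k(\sigma),q(\sigma))+o_P(1),\qquad \ip\sigma{u^*}\le\sqrt{q(\sigma)\Lambda_{k(\sigma)}},
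\end{equation}
uniformly on $\Sp$. The second is Cauchy--Schwarz. Thus $M_n\le V_n+o_P(1)$. Lemmas \ref{lem:univ} and \ref{lem:sparse}(ii) give the reverse inequality.

As $V_n\ge V(0,0)=\sqrt{1-1/\pi}$, Lemma \ref{lem:red} applies. It shows that $\|\hat u\|$ and $J_n(\hat\sigma)$ both equal $V_n+o_P(1)$. Consequently $V(\hat k,\hat q)=V_n+o_P(1)$, and both inequalities in \eqref{eq:two} are equalities at $\hat\sigma$ up to $o_P(1)$. Expanding $\|\hat u-u^*\|^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Here $\Lambda_k=tk/s$. With $\rho=k/s$, Cauchy--Schwarz gives
\[
V=\sqrt{\rho\,tq}+\sqrt{(1-\rho)(1-\xi(q))}\le\sqrt{Q(q)},\qquad Q(q)=1+tq-\xi(q),
\]
with equality only for $\rho=tq/Q(q)$. The function $Q$ is positive and strictly concave on $[0,1]$, and $\xi'$ increases from $1/2$ to $1$. The maximizer $q_t$ of $Q$ is therefore $0$ for $t\le1/2$ and $1$ for $t\ge1$. In between, $\xi'(q_t)=t$, so that \eqref{eq:xi} yields
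\[
q_t=-\cos\pi t,\qquad Q(q_t)=1-\pi^{-1}\sin\pi t .
\]
In all cases $V$, viewed as a continuous function on $[0,1]^2$, has the unique maximizer $(\rho(t),q_t)$. Since $s\to\infty$, we have $V_n^2\to Q(q_t)$. Theorem \ref{thm:sparse} now gives $(\hat k/s,\hat q)\to(\rho(t),q_t)$ in probability. It also gives the limit $Q(q_t)-2tq_t+t$ for the normalized squared error, which is the stated expression.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
By Lemmas \ref{lem:univ} and \ref{lem:gs}, for each $\lambda\in\RR$,
\[
\max_{\Sp}\{J_n(\sigma)+\lambda\ip\sigma e\}=M(|h+\lambda|)+o_P(1).
\]
Taking $\lambda=0$ and using Lemma \ref{lem:red}, we obtain the limits of $\|\hat u\|$ and of the loss, and also $J_n(\hat\sigma)=M+o_P(1)$. Evaluating the perturbed objective at $\hat\sigma$ then gives
\[
\lambda\ip{\hat\sigma}e\le M(|h+\lambda|)-M(h)+o_P(1).
\]
By Lemma \ref{lem:gs}(ii), the derivative of $M(|h+\lambda|)$ at $\lambda=0$ is $2h\cdot\chi/2=m$. Letting $\lambda\to0$ from both sides proves $\ip{\hat\sigma}e\to m$. Finally,
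\[
\|\hat u-u^*\|^2\to M^2(1-m^2)+(Mm-h)^2=\tau^2+(a-1)^2h^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rem}]
By \eqref{eq:W}, $\|W\|\to1$ and $\ip We\to0$ in probability. In view of Theorem \ref{thm:dense} and $a=M\chi$, it suffices to prove
\begin{equation}\label{eq:ov}
\ip W{\hat\sigma}\to\chi\,\xi'(m).
\end{equation}
Consider the section of the sphere formed by the points $me+w$ with $w\perp e$ and $\|w\|^2=1-m^2$. For $w'\perp e$, Gaussian integration by parts gives
\[
2\EE\big[(x_1(me+w))_+\ind\{x_1e>0\}\,x_1w'\big]
=2\PP\big(x_1(me+w)>0,\ x_1e>0\big)\ip w{w'},
\]
and the right side equals $\xi'(m)\ip w{w'}$. Thus $H_n(me+w)+\lambda\ip Ww$ has covariance $\zeta_\lambda(\ip w{w'})/p$, where
\[
\zeta_\lambda(r)=\xi(m^2+r)+(2\lambda\xi'(m)+\lambda^2)\,r .
\]
For small $|\lambda|$, both parts of Lemma \ref{lem:gs} apply in dimension $p-1$, with $\ell=1-m^2$ and no deterministic linear term. By Lemma \ref{lem:univ}, the maximum of this process converges in probability to a constant $A(\lambda)$.

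At $\lambda=0$ the root is $r_0=q_0-m^2$, because $m^2\xi''(q_0)=h^2$. Hence
\[
A(0)=M-m^2/\chi=M-hm,\qquad A'(0)=\chi\,\xi'(m).
\]
Let $me+\hat w$ be a point of the section nearest to $\hat\sigma$. It is within $o_P(1)$ of $\hat\sigma$ by Theorem \ref{thm:dense}. Lemma \ref{lem:mod} and $J_n(\hat\sigma)=M+o_P(1)$ give $H_n(me+\hat w)=A(0)+o_P(1)$. Therefore
\[
\lambda\ip W{\hat w}\le A(\lambda)-A(0)+o_P(1).
\]
Letting $\lambda\to0$ from both sides proves \eqref{eq:ov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Take a sequence of samples that share their first $\lfloor\omega n\rfloor$ observations and are otherwise independent. Denote their objectives by $J_n^j$ and their estimated directions by $\hat\sigma^j$. Fix $\gamma>0$ with $q_0+4\gamma<1$. Choose $c$ and $N\ge1/\gamma$ from Lemma \ref{lem:rep}.

The Gaussian counterparts of these fields are those of Lemma \ref{lem:rep}, with $\lfloor\omega n\rfloor/n$ in place of $\omega$. This replacement changes the expected maximum by $o(1)$, since $\EE\max_{\Sp}|H|\le C$. By Lemma \ref{lem:univ}, for each fixed $q\in[q_0+\gamma,1)$,
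\begin{equation}\label{eq:gap}
\max_{T_q}\frac1N\sum_{j=1}^NJ_n^j(\sigma^j)\le M-c+o_P(1).
\end{equation}
The same holds for any other $N$ of the samples.

{\bf Step 1}. We show that for a sufficiently large fixed $K$,
\begin{equation}\label{eq:mean}
\PP\Big(\Big\|\frac1K\sum_{j=1}^K\hat\sigma^j\Big\|^2>q_0+4\gamma\Big)\to0 .
\end{equation}
On this event, let $v$ be the direction of the average. Since $\ip{\hat\sigma^j}v\le1$, a fraction at least $\sqrt{q_0+4\gamma}-\sqrt{q_0+3\gamma}$ of the indices satisfy $\ip{\hat\sigma^j}v\ge\sqrt{q_0+3\gamma}$.

Fix a finite $\nu$-net of $[-1,1]$ contained in $(-1,1)$, with $\nu\le\gamma$. Color each pair of these indices by a net point nearest to its inner product. If $K$ is large in terms of $N$, $\nu$ and $\gamma$, Ramsey's theorem provides $N$ indices whose pairs all have one color $q$. The average of the corresponding directions has squared norm at least $q_0+3\gamma$ and at most $1/N+(q+\nu)_+$. Hence $q\ge q_0+\gamma$.

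Write the $p\times N$ matrix of these directions as $O\Gamma^{1/2}$, where $\Gamma$ is their Gram matrix and $O$ has orthonormal columns. Let $\Gamma_q$ be the Gram matrix of the elements of $T_q$. Then $O\Gamma_q^{1/2}$ belongs to $T_q$, and
\[
\|\Gamma^{1/2}-\Gamma_q^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma_q\|_{\rm op}^{1/2}\le\sqrt{N\nu}.
\]
We know that $J_n^j(\hat\sigma^j)=M+o_P(1)$ for every $j\le K$. By Lemma \ref{lem:mod}, the averaged objective at $O\Gamma_q^{1/2}$ is at least $M-C(N\nu)^{1/4}-o_P(1)$. Choose $\nu$ so that $C(N\nu)^{1/4}<c/2$, and then choose $K$. There are finitely many colors and index sets, so \eqref{eq:gap} implies \eqref{eq:mean}.

{\bf Step 2}. Let $\pi_n=\PP(\ip{\hat\sigma^1}{\hat\sigma^2}>q_0+4\gamma)$. Given the shared observations, the directions are i.i.d. Apply Jensen's inequality once for each of two groups of $K$ directions, and once for the shared observations. This gives
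\[
\PP\big(\ip{\hat\sigma^j}{\hat\sigma^l}>q_0+4\gamma\ \text{ for all }j\le K<l\le2K\big)\ge\pi_n^{K^2}.
\]
On this event the two group averages have inner product above $q_0+4\gamma$, so one of them has squared norm above $q_0+4\gamma$. By \eqref{eq:mean}, $\pi_n\to0$. As $\gamma$ is arbitrary and $q_0=\cos\theta$, part (i) follows.

{\bf Step 3}. Put $\hat u'=\hat\beta'/\delta$. Part (i) and Theorem \ref{thm:dense} give $\|\hat u-\hat u'\|\ge2M\sin(\theta/2)-o_P(1)$ for every $\omega<1$. Under the representation in (ii), $\hat u-\hat u'$ would be within $o_P(1)$ of a vector with mean squared norm at most $C(1-\omega)+o(1)$. For $\omega$ close to one, Chebyshev's inequality gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
The law of $\hat u$ is invariant under rotations that fix $e$. Thus $\hat u=\hat au^*+\hat\tau w$, with $w$ uniform on the unit sphere of $e^\perp$. By Theorem \ref{thm:dense}, $\hat a\to a$ and $\hat\tau\to\tau$ in probability. We have
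\[
\sqrt{2n}f(0)(\hat\beta_j-\beta_j^*)=(\hat a-1)b_n+\hat\tau\sqrt p\,w_j ,
\]
and $\sqrt p\,w_j=O_P(1)$. Since $a>1$, this proves the second claim. If $b_n$ is bounded, the $j$th entry of $e$ is $O(p^{-1/2})$. Then $\sqrt p\,w_j$ converges in law to $N(0,1)$, which proves the first claim.
\end{proof}

\section{Proofs of Lemmas}

We use standard symmetrization, contraction, chaining and Gaussian concentration bounds \cite{vershynin}. We also use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{at}: of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

\begin{proof}[Proof of Lemma \ref{lem:mod}]
For $\nu\le1$, the set $\Sp$ has a $\nu$-net of size at most
\begin{equation}\label{eq:net}
\binom ps(3/\nu)^s\le(3/\nu)^{Cd}.
\end{equation}
The last bound also holds for the unit $2s$-sparse vectors, so both sets have Gaussian width at most $C\sqrt d$. Let $X$ be the design matrix, and let $\kappa$ be the maximum of $\|Xu\|/\sqrt n$ over unit $2s$-sparse $u$. By Chevet's inequality and Gaussian concentration, $\kappa\le C$ both in expectation and with probability tending to one.

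Given $X$, Hoeffding's inequality shows that $H_n(\sigma)-H_n(\sigma')$ is sub-Gaussian with scale $C\kappa\|\sigma-\sigma'\|/\sqrt d$. Apply Dudley's inequality to these differences, indexed by the pairs at distance at most $\nu$. It bounds their conditional expected supremum by
\[
C\kappa\int_0^\nu\sqrt{\log(3/v)}\,dv\le C\kappa\sqrt\nu .
\]
Its tail version gives the same bound with conditional probability at least $1-2\exp(-d)$. Chaining over all of $\Sp$ gives $\EE\max|H_n|\le C$. The argument for Gaussian processes is the same, without $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
For $v\ge0$ we have $\ind\{y_i\le v\}=\ind\{\varepsilon_i\le v-x_i\beta^*\}$. This yields a censored form of Knight's identity \cite{knight}:
\[
|y_i-z_+|-y_i=-\eta_iz_++r_i(z),\quad
r_i(z)=2\int_0^{z_+}\!\big(\ind\{\varepsilon_i\le v-x_i\beta^*\}-\ind\{\varepsilon_i\le0\}\big)dv.
\]
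Fix $R>\sup_n\|u^*\|$. In Steps 1 and 2, $\beta=\delta u$ ranges over the $s$-sparse vectors with $\|u\|\le R$.

{\bf Step 1}. By Condition (E), $|F(z)-1/2-f(0)z|\le|z|\varpi(|z|)$ for a bounded nondecreasing function $\varpi$ that tends to zero at zero. Since $\delta\to0$, dominated convergence gives, uniformly in $u$,
\begin{align*}
\EE r_i(x_i\beta)&=f(0)\delta^2\big\{\EE(x_iu)_+^2-2\EE[(x_iu)_+x_iu^*]+o(1)\big\}\\
&=f(0)\delta^2\big\{\tfrac12\|u\|^2-\ip u{u^*}+o(1)\big\}.
\end{align*}

{\bf Step 2}. We show that
\begin{equation}\label{eq:fl}
\EE\sup_\beta\Big|\sum_{i=1}^n\{r_i(x_i\beta)-\EE r_i(x_i\beta)\}\Big|=o(d).
\end{equation}
Fix $\gamma>0$ and split $r_i$ according to whether $|\varepsilon_i|\le\gamma$. This event is independent of $x_i$ and has probability at most $C\gamma$. Each $r_i$ is $2$-Lipschitz and vanishes at zero. By symmetrization and contraction, the first part contributes at most $CR\delta\sqrt{n\gamma}\sqrt d\le CR\sqrt\gamma\,d$.

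For the second part, let $m_i=|x_i\beta|\vee|x_i\beta^*|$. If $|\varepsilon_i|>\gamma$, then
\[
|r_i(x_i\beta)|\le2m_i\ind\{m_i>\gamma/2\}\le16\gamma^{-1}(m_i-\gamma/4)_+^2 .
\]
With $K=\gamma/(4R\delta)$, the sum of these terms is at most $32\gamma^{-1}R^2\delta^2B^2$, where
\[
B=\max_{\sigma\in\Sp}\Big\{\sum_i(|x_i\sigma|-K)_+^2\Big\}^{1/2}
=\max_{\sigma\in\Sp,\ \|v\|\le1}\{\ip v{X\sigma}-K\|v\|_1\}.
\]
The increments of $\ip v{X\sigma}$ have variance at most $\|v-v'\|^2+\|\sigma-\sigma'\|^2$. Compare it with $\ip vg+\ip\sigma{g'}$ for independent standard Gaussian vectors $g,g'$. Sudakov--Fernique gives $\EE B\le\sqrt n\exp(-K^2/4)+C\sqrt d$. Also $\operatorname{Var}B\le1$, since $B$ is $1$-Lipschitz in $X$. As $K\to\infty$ and $n\delta^2=O(d)$, we obtain $\delta^2\EE B^2=o(d)$. Letting $\gamma\to0$ proves \eqref{eq:fl}.

{\bf Step 3}. By the definition of $\delta$, the two steps give
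\begin{equation}\label{eq:quad}
\frac{2f(0)}d\{L(\delta r\sigma)-L(0)\}=\frac{r^2}2-rJ_n(\sigma)+o_P(1),
\end{equation}
uniformly over $\sigma\in\Sp$ and $0\le r\le R$. Although $L$ is not convex, it is convex along every ray from the origin, since $L(r\sigma)=\sum_i|y_i-r(x_i\sigma)_+|$ for $r\ge0$.

By Lemma \ref{lem:mod}, $M_n=O_P(1)$. For large $R$, the left side of \eqref{eq:quad} is therefore positive at $r=R$ for all $\sigma$, with probability arbitrarily close to one. By convexity it is then positive for all $r\ge R$. Thus $\|\hat u\|=O_P(1)$. Comparing $\hat u$ in \eqref{eq:quad} with $M_n$ times a maximizer of $J_n$, we find
\[
\tfrac12(\|\hat u\|-M_n)^2+\|\hat u\|\{M_n-J_n(\hat\sigma)\}\le o_P(1).
\]
Both terms are nonnegative, which proves the first two claims. The third follows from \eqref{eq:quad}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:univ}]
Fix $\nu\in(0,1)$. By \eqref{eq:net}, $T$ can be partitioned into at most $\exp(C_\nu d)$ cells of diameter at most $\nu$. Choose a point $\sigma_l$ in each cell, and let $\mu_l$ be the supremum of $\mu$ on it. For fixed $b>0$, define
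\[
\Phi(Z)=\frac1{bd}\log\sum_l\exp\big(bd\{Z(\sigma_l)+\mu_l\}\big).
\]
For both $Z_n$ and $Z$, this differs from the supremum in the statement by at most $C\sqrt\nu+C_\nu/b$ in mean. It therefore suffices to prove $\Phi(Z_n)=\EE\Phi(Z)+o_P(1)$ for fixed $\nu$ and $b$.

Put $\lambda=b\sqrt{d/n}\to0$. Replace the $Y_i$ one at a time by independent Gaussian processes with the same covariances. Inserting a summand $Y$ of either kind changes $\Phi$ by $(bd)^{-1}\mathcal K(\lambda)$, where $\mathcal K(v)=\log\langle\exp(vY)\rangle$. Here $\langle\cdot\rangle$ denotes an average over $l$ with random weights independent of $Y$. By Jensen's inequality, for $0\le v\le1$,
\[
|\mathcal K'(v)|+|\mathcal K'''(v)|\le C\big\langle(1+|Y|^3)\exp|Y|\big\rangle\big\langle\exp|Y|\big\rangle .
\]
For $0\le v\le1/2$ the same bound holds with $|Y|/2$ in both exponents. By the moment assumption and the inequalities of Jensen and Cauchy--Schwarz, its second moment is then bounded.

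Now $\EE\mathcal K'(0)=0$, and $\EE\mathcal K''(0)=\EE[\langle Y^2\rangle-\langle Y\rangle^2]$ depends on $Y$ only through its covariance. Taylor's formula gives
\[
|\EE\Phi(Z_n)-\EE\Phi(Z)|\le Cn\lambda^3/(bd)=Cb^2\sqrt{d/n}\to0 .
\]
The Efron--Stein inequality gives $\operatorname{Var}\Phi(Z_n)\le Cn\lambda^2/(bd)^2=C/d\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
(i) Since $\xi$ is $1$-Lipschitz, $\EE(H(v)-H(v'))^2\le2\|v-v'\|/d$ on the unit ball. By Dudley's inequality, the expected maximum of $|H(v)|$ over $v$ supported in $S$ is at most $C\sqrt{s/d}=o(1)$. Moreover,
\[
\operatorname{Var}\{H(\sigma)-H(\sigma_S)\}=\{1-\xi(q(\sigma))\}/d .
\]
For each $k$, take a $\nu$-net of the unit sphere on every support with $k$ elements in $S$ and $s-k$ outside it. Since $\binom p{s-k}\le(p/s)^{s-k}\exp(s)$, their union $\mathcal N_k$ satisfies
\[
\log|\mathcal N_k|\le(1-k/s)d/2+C_\nu s .
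\]
By the Gaussian tail bound, with probability at least $1-(s+1)\exp(C_\nu s-dz^2/2)$,
\[
H(\sigma)-H(\sigma_S)\le U(k,q(\sigma))+z\qquad\text{for all $k$ and all }\sigma\in\mathcal N_k .
\]
As $s=o(d)$, integration over $z>0$ shows that the expected maximal excess over $U$ is at most $o(1)$. Every $\sigma\in\Sp$ is within $\nu$ of $\mathcal N_{k(\sigma)}$. Passing to that net point changes $U(k(\sigma),\cdot)$ by at most $\sqrt{2\nu}$, and Lemma \ref{lem:mod} controls the change in $H$. Let $\nu\to0$.

(ii) Choose $(k,q)$ attaining $V_n$. We may take $q=0$ if $k=0$, and $q=1$ if $k=s$. Let $v$ be the restriction of $u^*$ to its $k$ largest entries in absolute value, rescaled so that $\|v\|^2=q$. Then $\ip v{u^*}=\sqrt{q\Lambda_k}$. If $k=s$, the choice $\sigma=v$ proves the claim.

Otherwise put $j=s-k$, and take $j$ disjoint blocks of $b=\lfloor(p-s)/s\rfloor$ coordinates outside $S$. Form $\sigma$ from $v$ by placing the value $\sqrt{(1-q)/j}$ on one coordinate of each block. If two such vectors agree in a fraction $\alpha$ of the blocks, the convexity of $\xi$ gives
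\[
\EE(H(\sigma)-H(\sigma'))^2=\frac2d\{1-\xi(q+(1-q)\alpha)\}\ge\frac2d(1-\alpha)(1-\xi(q)).
\]
The right side is the increment variance of the process that sums independent $N(0,(1-\xi(q))/(jd))$ variables attached to the chosen coordinates. That process is maximized block by block. By Sudakov--Fernique, the expected maximum of $H$ over these vectors is at least
\[
(1-o(1))\sqrt{j(1-\xi(q))/d}\,\sqrt{2\log b}=U(k,q)-o(1).
\]
All of them have $\ip\sigma{u^*}=\sqrt{q\Lambda_k}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gs}]
(i) Replacing $\zeta(r)$, $h^2$ and $\phi(r)$ by $\zeta(\ell r)$, $\ell h^2$ and $\phi(\ell r)/\ell$ reduces the claim to $\ell=1$. We use the following published result \cite[Theorem 1]{cs}; see also \cite{jt}. If the kernel $\zeta$ is a polynomial with nonnegative coefficients and only terms of degree at least two, and the deterministic linear term has norm $\sqrt z$, then the expected maximum converges to $\inf\mathcal P$. In \cite{cs} the function $\phi$ is written as a constant minus the integral of a nonnegative nondecreasing function, with $\phi(1)>0$. Allowing $\phi(1)=0$ leaves the infimum unchanged, as one sees by adding a small constant.

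For general $\zeta$, split $G$ into independent fields according to degree. The constant term has mean zero. The term of degree one combines with $v_p$ into a linear term whose norm tends to $\sqrt z$ in mean. The remaining field is independent of it and rotation invariant, so this term may be treated as deterministic.

Let $\zeta_K$ collect the terms of degree above $K$, and put $c_K=\zeta_K'(1)$, which tends to zero. Their field has increment variances at most $c_K\|w-w'\|^2/p$. By Sudakov--Fernique, deleting it changes the expected maximum by at most $\sqrt{c_K}$. Deleting $\zeta_K$ changes $\mathcal P(\phi)$ by at most $c_K\phi(0)/2\le(c_K/z)\mathcal P(\phi)$. Letting $K\to\infty$ proves (i).

(ii) The equation for $r_0$ reads
\begin{equation}\label{eq:root}
z=\int_0^{r_0}\{\zeta''(r_0)-\zeta''(r)\}\,dr .
\end{equation}
The right side increases from zero to infinity, with derivative $r_0\zeta'''(r_0)>0$. So the root exists, is unique, and is differentiable in $z$. The function $\phi_0$ is admissible, being the minimum of a constant and a decreasing concave function. For any admissible $\phi$, the inequality $1/\phi\ge2/\phi_0-\phi/\phi_0^2$ yields
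\[
2\mathcal P(\phi)\ge2\int_0^\ell\frac1{\phi_0}+z\phi(0)-\int_0^{r_0}\{\zeta''(r_0)-\zeta''(r)\}\phi(r)\,dr\ge2\int_0^\ell\frac1{\phi_0}.
\]
The last step uses $\phi\le\phi(0)$ and \eqref{eq:root}. Both steps are equalities at $\phi_0$. The derivative of $\int_0^\ell1/\phi_0$ in $r_0$ is $r_0\zeta'''(r_0)\phi_0(0)/2$. Dividing by $dz/dr_0$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
For a tuple in $T_q$, let $v$ be its average and put $w^j=\sigma^j-v$. With $\bar q=q+(1-q)/N$,
\[
\|v\|^2=\bar q,\quad w^j\perp v,\quad\|w^j\|^2=1-\bar q,\quad\sum_jw^j=0,\quad|\ip{w^j}{w^l}|\le\frac1N\ \ (j\ne l).
\]
Since the $w^j$ sum to zero, the objective equals
\begin{equation}\label{eq:split}
\big\{\sqrt\omega\,G^0(v)+\ip v{u^*}\big\}+\frac1N\sum_{j=1}^NB_v^j(w^j),
\end{equation}
where, with the gradient taken in mean square,
\[
B_v^j(w)=\sqrt\omega\,\{G^0(v+w)-G^0(v)-\ip{\nabla G^0(v)}w\}+\sqrt{1-\omega}\,G^j(v+w).
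\]
Fix $v$, and let $w,w'\perp v$ have inner product $r$. The expression in braces has covariance $\{\xi(\bar q+r)-\xi(\bar q)-\xi'(\bar q)r\}/p$, whose absolute value is at most $|r|/p$. Hence $B_v^j$ has the kernel
\[
\zeta(r)=\xi(\bar q+r)-\omega\xi(\bar q)-\omega\xi'(\bar q)r,
\]
and the second term in \eqref{eq:split} has variance at most $2/(Np)$.

This small variance allows a union bound over $v$. Take a $\nu$-net of directions of size at most $(3/\nu)^p$. A rotation within $\nu$ of the identity moves the direction of $v$ into the net and preserves $T_q$. By Lemma \ref{lem:mod}, restricting to such tuples costs at most $C\sqrt\nu$ in expectation, uniformly in $N$ and $q$. For each $v$ in the net, the maximum of the second term in \eqref{eq:split} has mean at most $\EE\max_wB_v^1(w)$. By Gaussian concentration, maximizing over the net adds at most $2\sqrt{\log(3/\nu)/N}$.

Now apply Lemma \ref{lem:gs}(i) twice, with $\phi_0(r)=\xi''(r\vee q_0)^{-1/2}$. For the first term of \eqref{eq:split}, use the kernel $\omega\xi$ and the restriction of $\phi_0$ to $[0,\bar q]$. For $B_v^1$, use the kernel $\zeta$ and the function $\phi_0(\bar q+\cdot)$. The two limiting expected maxima are at most
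\[
\frac12\Big\{\Big(\frac\omega2+h^2\Big)\phi_0(0)+\int_0^{\bar q}\Big(\omega\xi''\phi_0+\frac1{\phi_0}\Big)\Big\}
\]
and
\[
\frac12\Big\{(1-\omega)\xi'(\bar q)\phi_0(\bar q)+\int_{\bar q}^1\Big(\xi''\phi_0+\frac1{\phi_0}\Big)\Big\}.
\]
Recall that $M=\mathcal P(\phi_0)$ for the kernel $\xi$. Their sum is therefore
\[
M-\frac{1-\omega}2\Big\{\frac{\phi_0(0)}2+\int_0^{\bar q}\xi''\phi_0-\xi'(\bar q)\phi_0(\bar q)\Big\}
\le M-\frac{1-\omega}4\{\phi_0(0)-\phi_0(\bar q)\},
\]
because $\int_0^{\bar q}\xi''\phi_0\ge(\xi'(\bar q)-1/2)\phi_0(\bar q)$. Set $c=(1-\omega)\{\phi_0(0)-\phi_0(q_0+\gamma)\}/8>0$. Since $\bar q\ge q_0+\gamma$, the sum is at most $M-2c$. Choose $\nu$ with $C\sqrt\nu\le c/2$. The claim then holds for every $N$ with $2\sqrt{\log(3/\nu)/N}\le c/2$.
\end{proof}

\end{document}
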